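# The Price of Perfect Matchings in Active Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact ranking of an even number $N\ge4$ of players within a fixed number of rounds, each round being a perfect matching. The stronger player wins each game with a fixed, known probability $1/2+\varepsilon<1$. When the error probability $\delta$ satisfies $\ln(1/\delta)/\ln^4N\to\infty$, we show that the optimal number of rounds is $(1+o(1))\ln(1/\delta)/B$. Here $B$ is Berlekamp's exponent for sending one of three messages over a binary symmetric channel with feedback. Our algorithm needs only a lower bound on the gaps and uses no AKS network, but it is not computationally efficient.

If also $N\to\infty$, the matching constraint multiplies the optimal number of games by an explicit factor, which exceeds $3/2$ and tends to $9/4$ as $\varepsilon\to0$. For fixed $\delta\le1/4$, we prove that the optimal sequential constant of Gu and Xu is unattainable at every noise level. Our lower bound on this loss tends to $8/5$ as $\varepsilon\to0$.

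## 1. Introduction

**Background and motivation:** The paper *Active Ranking and Matchmaking, with Perfect Matchings* (henceforth ARM) requires every player to play in every round. When all skill gaps are at least $\varepsilon$, its Lemma 2.2 recovers the ranking in $O(\varepsilon^{-2}\ln^3N\ln(N/\delta))$ rounds. ARM compares this with the sequential lower bound. It asks whether the remaining gap, and the large constant of the AKS network, can be removed.

We show that the sequential benchmark cannot be reached, and we determine the true limit at high confidence. The obstacle is that a sequential algorithm can concentrate its spare games on a few doubtful players. With perfect matchings, an unlucky player gets no more games than anyone else, and three neighbours can hold only one game among themselves per round.

**Model and notations:** There are $N\ge4$ players, with $N$ even, and an unknown ranking $r$ in which rank 1 is the strongest. In each round, the algorithm chooses a perfect matching and observes the winners of its independent games. Let $0<\varepsilon<1/2$, $p=1/2-\varepsilon$ and $q=1/2+\varepsilon$.

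**Assumption 1.1.** In every pair, the stronger player wins with probability at least $q$, and $\varepsilon$ is known.

**Example. Uniform instances.** In a *uniform instance*, the stronger player wins every game with probability exactly $q$. These instances satisfy both assumptions of ARM, namely strong stochastic transitivity and the stochastic triangle inequality. All our lower bounds use them.

Write $L=\ln N$, $\Lambda=\ln(1/\delta)$ and $\gamma=\ln(q/p)$, and let $\mathrm{kl}$ be the Bernoulli divergence in nats. The function
$$g(x)=-\ln\left(p^xq^{1-x}+q^xp^{1-x}\right)=-\ln\left(qe^{-\gamma x}+pe^{\gamma x}\right)$$
is strictly concave on $[0,1]$, symmetric about $1/2$, and zero at both ends. Three constants govern the results.

| Constant | Meaning | As $\varepsilon\to0$ |
|---|---|---|
| $I=\mathrm{kl}(p,1/2)$ | capacity of one game | $\sim2\varepsilon^2$ |
| $D=\mathrm{kl}(p,q)=2\varepsilon\gamma$ | rate of a sequential test | $\sim8\varepsilon^2$ |
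| $B=g(1/3)$ | Berlekamp's exponent | $\sim16\varepsilon^2/9$ |

Since $g'(0)=D$, we have $B<D/3$.

**Problem statement and objectives:** Throughout, $\delta\le1/4$. Let $T^*(N,\delta)$ be the least number of rounds in which a possibly randomized algorithm recovers $r$ with probability at least $1-\delta$ on every uniform instance. Let $Q^*(N,\delta)$ be the least budget of games for the same task when games are chosen freely, one at a time. The *price of perfect matchings* is $NT^*/(2Q^*)$.

Both budgets are deadlines. Lower bounds on $T^*$ therefore apply to any algorithm that, with probability $1-\delta$, halts by a given round with the right answer. They do not concern expected stopping times.

**Main Results** We prove three results, each stated here for fixed $\varepsilon$.

First, under Assumption 1.1, a deterministic algorithm ranks the players in
$$\frac{\Lambda}{B}+O\left(L^4+L^{4/3}\Lambda^{2/3}\right)$$
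rounds (Theorem 2.5).

Second, every algorithm needs at least
$$\frac{2\ln N}{I}+\frac{\ln(N/\delta)}{B}-O\big(\ln\ln(N/\delta)\big)$$
rounds (Theorem 3.3). The two bounds agree to first order when $\Lambda/L^4\to\infty$. If also $N\to\infty$, the price converges to $D/(2B)$.

Third, at fixed confidence we give another lower bound, which is stronger for small gaps (Theorem 3.4). Its coefficient of $\ln N$ is asymptotic to $2/\varepsilon^2$ as $\varepsilon\to0$. The sequential optimum, spread over rounds of $N/2$ games, would give $5/(4\varepsilon^2)$.

### 1.1. Related works

**Sequential ranking:** Feige et al. (1994) found the order of the sample complexity under uniform noise, and Ren et al. (2019) treated unknown gaps. Wang et al. (2022) began the study of the leading constant. Gu and Xu (2023) settled it, and theirs is the closest work to ours. Their Theorem 1 gives, for fixed $p$, an algorithm with error probability $o(1)$ that always uses at most
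$$(1+o(1))\left(1/I+1/D\right)N\ln N\tag{1}$$
games. Their converse adds a search cost to a verification cost. Theorem 3.3 follows this division, with a larger verification cost.

**Parallel sorting:** Feige et al. (1994) and Leighton et al. (1997) sort noisy data in logarithmic parallel time. Those results concern processor models and do not identify leading constants. In our setting, repeating each comparison of the AKS network (Ajtai et al., 1983) takes $O(\varepsilon^{-2}L(L+\Lambda))$ rounds. This is better than our upper bound when $\Lambda=o(L^3)$, but its coefficient of $\Lambda$ grows with $N$.

**Coding with feedback:** The constant $B$ is the zero-rate error exponent of the binary symmetric channel with feedback (Berlekamp, 1964; Zigangirov, 1970). A feedback code may ask any question about the message, while we may only schedule disjoint games. Lemma 2.1 bridges this difference, much as balanced pairs do for partial orders (Kahn & Saks, 1984). Our use of tempered likelihood weights follows Burnashev and Zigangirov (1974).

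### 1.2. Organization of the paper

Section 2 builds the algorithm. Section 3 proves the lower bounds and computes the price. Appendix A contains the remaining proofs.

## 2. Ranking

We first show that one round can split any suitable distribution of rankings in proportions between $1/3$ and $2/3$. We then use this to select the truth from a set of candidates. Finally, we construct a small set of candidates.

### 2.1. Balanced matchings

An *oriented matching* $M$ is a set of disjoint ordered pairs $(i,j)$, each read as the claim "$i$ is stronger than $j$". Let $A_M$ be the set of rankings that contradict at least one of these claims.

**Lemma 2.1.** *Let $0<\rho\le1/3$ and let $a$ be a distribution on rankings. Suppose that either*

*(i) $a(\sigma)\le1-2\rho$ for every $\sigma$, or*

*(ii) $\rho\le a(\sigma)\le1/3$ for some $\sigma$.*

*Then some oriented matching $M$ satisfies $\rho\le a(A_M)\le1-\rho$.*

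*Proof.* In case (i), orient each pair by the majority under $a$, breaking ties arbitrarily. Every tournament has a Hamiltonian path (Rédei, 1934); let $\sigma^*$ be the ranking along one. In case (ii), let $\sigma^*$ be the given ranking. In both cases $a(\sigma^*)\le1-2\rho$, and each consecutive pair of $\sigma^*$ is contradicted with probability at most $1-\rho$.

Every other ranking contradicts some consecutive pair of $\sigma^*$. These pairs split into two matchings by parity, so one of the two, $M_0$, has $a(A_{M_0})\ge\rho$.

If a single pair of $M_0$ is contradicted with probability at least $\rho$, take that pair alone. Otherwise, add pairs of $M_0$ one at a time until $a(A_M)\ge\rho$. At that point $a(A_M)<2\rho\le1-\rho$. ∎

Single games would not suffice. Under the uniform distribution on the $N-1$ adjacent transpositions of one ranking, every pair has a minority of mass at most $1/(N-1)$.

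### 2.2. Selecting among candidate rankings

Fix an integer $n\ge2$ and a set $\mathcal H$ of at least two rankings. Give the candidates positive weights, indexed so that $u_1\ge u_2\ge\cdots$. Assign to each triple $i<j\le k$ the mass $n^2u_iu_ju_k$ if $j<k$, and the mass $u_iu_j^2$ if $j=k$. The total mass is
$$F(u)=n^2\sum_{i<j<k}u_iu_ju_k+\sum_{i<j}u_iu_j^2.\tag{2}$$
Each term of the second sum squares the smaller weight. Hence *evaluating (2) under any other indexing can only increase it*.

Let $a$ be the law of a candidate obtained by drawing a triple in proportion to its mass and then taking one of its three entries uniformly.

**Lemma 2.2.** *The distribution $a$ satisfies (i) or (ii) of Lemma 2.1 with $\rho=(1-1/n)/3$.*

*Proof.* Put $R=\sum_{k\ge3}u_k$ and $S=\sum_{2\le i<j}u_iu_j$. Then $S\ge u_2R$ and $F\ge n^2u_1S$.

Suppose that $R<u_2/n$. The triples avoiding index 1 have total mass at most $n^2SR\le F/n$. All other triples contain index 1 exactly once. Thus $\rho\le a(1)\le1/3$, which is (ii).

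Suppose that $R\ge u_2/n$. The triples with a repeated entry have total mass at most
$$u_1u_2^2+u_1u_2R+u_1S\le(n+2)u_1S\le2F/n.$$
An index appears at most twice in such a triple, and at most once in any other. Every atom of $a$ is therefore at most $(1+2/n)/3=1-2\rho$, which is (i). ∎

> **Algorithm 1** BALANCE$(\mathcal H,n,T)$
>
> **Initialize:** $u_\sigma=1$ for every $\sigma\in\mathcal H$.
>
> **For** $T$ rounds:
> 1. Compute $a$, and choose $M$ by Lemmas 2.1 and 2.2.
> 2. Play $M$, completed arbitrarily to a perfect matching. Ignore the added games.
> 3. Multiply each $u_\sigma$ by $e^{-\gamma/(3n)}$ for every result in $M$ that contradicts $\sigma$.
>
> **Return** a candidate of largest weight.

**Lemma 2.3.** *Let $\kappa=1+\gamma^2/(8B)$. If Assumption 1.1 holds and $r\in\mathcal H$, then* BALANCE *errs with probability at most*
$$\left(n^2|\mathcal H|^3\right)^n e^{-(1-\kappa/n)BT}.$$

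*Proof.* Let $\Phi=(F(u)/u_r^3)^n$, where $u_r$ is the weight of the truth. Initially $\Phi\le(n^2|\mathcal H|^3)^n$. If the output is wrong, then $u_r\le u_2$ at the end, so $F\ge u_1u_2^2\ge u_r^3$ and $\Phi\ge1$. By Markov's inequality, it suffices to show that each round multiplies $\Phi$ by at most $e^{-(1-\kappa/n)B}$ in conditional expectation.

Condition on the past. Draw $n$ independent triples in proportion to their current masses, giving $3n$ rankings. For $e\in M$, let $y_e$ be the fraction of them that disagree with $r$ on $e$. Let $Y_e=1$ if the stronger player wins game $e$, and $Y_e=-1$ otherwise. Bound the new value of $F$ using the old indexing, and expand the $n$-th power. This gives
$$\frac{\Phi'}{\Phi}\le\mathbb E_{\rm triples}\prod_{e\in M}e^{-\gamma y_eY_e}.$$

Given the triples, the $Y_e$ are independent, and Assumption 1.1 yields $\mathbb E\,e^{-\gamma y_eY_e}\le e^{-g(y_e)}$.

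Let $x_e$ be the fraction of the $3n$ rankings that contradict the claim $e$, and let $x$ be the fraction lying in $A_M$. Since $x_e\in\{y_e,1-y_e\}$, we have $g(y_e)=g(x_e)$. Moreover $x_e\le x\le\sum_ex_e$. For $x>0$, concavity gives $g(x_e)\ge(x_e/x)g(x)$. Thus $\sum_eg(x_e)\ge g(x)$, and this also holds for $x=0$.

Finally, $x$ is an average of $n$ independent variables in $[0,1]$ with mean $\alpha=a(A_M)\in[\rho,1-\rho]$. By Hoeffding's lemma,
$$\mathbb E\,\frac{\Phi'}{\Phi}\le\mathbb E\left[qe^{-\gamma x}+pe^{\gamma x}\right]\le e^{-g(\alpha)+\gamma^2/(8n)}.$$
The result follows from $g(\alpha)\ge g(\rho)\ge(1-1/n)B$. ∎

### 2.3. Exact ranking

Running BALANCE on all $N!$ rankings would give an overhead polynomial in $N$. A short preliminary stage avoids this.

**Lemma 2.4.** *Under Assumption 1.1, for any integer $f\ge1$, a deterministic algorithm using $O(\varepsilon^{-2}L^3(L+\Lambda/f))$ rounds outputs an ordering of the players with the following property. With probability at least $1-\delta/2$, deleting at most $2f$ players leaves it correctly sorted.*

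The proof is in Appendix A.1.

**Theorem 2.5.** *Fix $\varepsilon_0<1/2$. Under Assumption 1.1 with $\varepsilon\le\varepsilon_0$, a deterministic algorithm recovers $r$ with probability at least $1-\delta$ in at most*
$$\frac{\Lambda}{B}+O\left(\frac{L^4+L^{4/3}\Lambda^{2/3}}{\varepsilon^2}\right)$$
*rounds. The implied constant depends only on $\varepsilon_0$.*

*Proof.* We have $B\ge\frac23g(1/2)\ge\frac43\varepsilon^2$ and $\gamma\le4\varepsilon/(1-2\varepsilon_0)$, so $\kappa=O(1)$. Set
$$n=\left\lceil2\kappa+(\Lambda/L^4)^{1/3}\right\rceil,\qquad f=\lceil nL^3\rceil.$$

Apply Lemma 2.4, which takes $O(\varepsilon^{-2}(L^4+\Lambda/n))$ rounds. Let $\mathcal H$ consist of the rankings obtained from its output by at most $2f$ moves of a single player. Then $|\mathcal H|\le N^{4f}$, and $r\in\mathcal H$ with probability at least $1-\delta/2$.

On that event, Lemma 2.3 shows that BALANCE errs with probability at most $\delta/2$ after
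$$\left\lceil\frac{\ln(2/\delta)+2n\ln n+12nfL}{(1-\kappa/n)B}\right\rceil=\frac\Lambda B+O\left(\frac{\Lambda/n+n^2L^4}{\varepsilon^2}\right)$$
rounds. Substituting the value of $n$ completes the proof. ∎

## 3. Lower bounds

In this section $\varepsilon$ is fixed, and implied constants may depend on it. For the lower bounds on rounds, we take a uniform instance with a uniformly random ranking. By averaging, we may assume that the algorithm is deterministic.

### 3.1. Preliminary lemmas

After $t$ rounds, define the *headroom* $h_i$ of player $i$ as the difference in rank between $i$ and its nearest stronger past opponent. If there is none, set $h_i=r(i)$. Moving $i$ up by fewer than $h_i$ places leaves the likelihood of the past unchanged.

**Lemma 3.1.** *Let $0\le t\le2L/I$. With probability $1-o(1)$ as $N\to\infty$, uniformly over algorithms and $t$, at least $N/L$ players have $h_i\ge Ne^{-It/2}/L^4$.*

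*Proof.* Put $G=Ne^{-It/2}/L^3$ and fix a transcript of $t$ rounds. A ranking is determined by giving, for each $i$, the value $h_i$ and the identity of its nearest stronger past opponent, if any. There are at most $t+1$ choices for the latter. Hence
$$\sum_r\prod_i\frac1{h_i}\le\big((t+1)(1+L)\big)^N.$$
So at most $(G(t+1)(1+L))^N$ rankings have $\prod_ih_i\le G^N$.

The number of upsets, meaning games won by the weaker player, is binomial with parameters $Nt/2$ and $p$. By Chebyshev's inequality, it is at least $pNt/2-N$ with probability $1-o(1)$. In that case, the likelihood of the transcript under $r$ is at most $2^{-Nt/2}e^{NIt/2+\gamma N}$. Summing over the $2^{Nt/2}$ transcripts and using $N!\ge(N/e)^N$ gives
$$\mathbb P\Big(\prod_ih_i\le G^N\Big)\le o(1)+\left(\frac{e^{\gamma+1}(t+1)(1+L)}{L^3}\right)^N=o(1).$$

The lemma is trivial if $G/L\le1$. Otherwise, if fewer than $N/L$ players have $h_i\ge G/L$, then $\prod_ih_i\le N^{N/L}(G/L)^N\le G^N$ once $L\ge e$. ∎

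Let $\pi_m$ be the least error probability for identifying a uniform element of $\{1,2,3\}$ from $m$ adaptive yes/no questions, when each answer is flipped independently with probability $p$.

**Lemma 3.2.** *There is $c>0$, depending only on $\varepsilon$, such that $\pi_m\ge c\,e^{-Bm}/\sqrt{m+1}$ for all $m\ge0$.*

This is a form of Berlekamp's (1964) converse. Appendix A.2 gives a proof for completeness.

### 3.2. Three neighbours

**Theorem 3.3.** *For all even $N\ge4$ and all $\delta\le1/4$,*
$$T^*(N,\delta)\ge\frac{2\ln N}{I}+\frac{\ln(N/\delta)}{B}-O\big(\ln\ln(N/\delta)\big).$$

*Proof.* Suppose first that $N$ is large, and set $t=\lfloor2(L-5\ln L)/I\rfloor$. Consider an algorithm with $t+m$ rounds and error at most $\delta$. Pad it with extra rounds if necessary, so that $m\ge0$.

*Many triples are unresolved at time $t$.* By Lemma 3.1, with probability $1-o(1)$ at least $N/L$ players have headroom at least 3. Divide the ranks into consecutive triples, using one of three offsets and leaving out incomplete triples at the ends. Call a triple *open* if one of its members has met neither of the other two.

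A player with headroom at least 3 is the weakest member of an open triple for one of the offsets. Hence some fixed offset gives $k\ge N/(3L)$ open triples with probability at least $0.3$. Use this offset.

In each open triple, call *loose* the member of smallest label that has met neither of the others. Reveal the whole ranking to the algorithm, except for the position of each loose player within its triple. The remaining $3^k$ rankings agree on every pair played so far, so they are equally likely.

*The triples behave as separate problems.* A later game is informative only if it pairs a loose player with a member of its own triple. Thus each round asks at most one noisy question about each of $k$ independent three-valued unknowns.

The success probability is then at most $(1-\pi_m)^k$. To see this, define for $w\in\mathbb R_+^3$
$$V_0(w)=\max_xw_x,\qquad V_{s+1}(w)=\max_{S\subseteq\{1,2,3\}}\sum_{y\in\{0,1\}}V_s(w^{S,y}).$$
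Here $w^{S,y}_x$ is $w_x$ times the probability of answer $y$ to the question "$x\in S$?". For product weights on $k$ unknowns, the maximum over guesses, the sum over answers and the maximum over questions all factorize. By induction on $s$, the optimal success probability is $V_m(\frac13,\frac13,\frac13)^k=(1-\pi_m)^k$.

*Conclusion.* We obtain
$$\delta\ge0.3\left(1-e^{-\pi_mN/(3L)}\right).$$
Since $\delta\le1/4$, this implies $\pi_m\le24L\delta/N$. As $\pi_0=2/3$, we must have $m>0$, so no padding occurred. Lemma 3.2 now gives
$$Bm+\tfrac12\ln(m+1)\ge\ln(N/\delta)-O(\ln L).$$
Hence $m\ge\ln(N/\delta)/B-O(\ln\ln(N/\delta))$, and adding $t$ proves the bound.

For bounded $N$, reveal at time zero everything except the position of one of the top three players among those three. Then $\pi_{T^*}\le\delta$. Lemma 3.2 gives the result, with the terms in $N$ absorbed by the error term. ∎

### 3.3. One unlucky player

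At fixed confidence and small $\varepsilon$, a different obstacle is stronger. Some player will see so many upsets that its own games cannot locate it. Define
$$z=\frac{1-\varepsilon}{2},\qquad J=\mathrm{kl}(z,1/2),\qquad K=\mathrm{kl}(z,p),\qquad c_\varepsilon=\frac2I+\frac{1-2J/I}{K}.$$
As $\varepsilon\to0$, we have $J\sim K\sim\varepsilon^2/2$, so $c_\varepsilon\sim2/\varepsilon^2$.

**Theorem 3.4.** *Fix $c<c_\varepsilon$. On a uniform instance with a uniformly random ranking, every algorithm with at most $c\ln N$ rounds succeeds with probability $o(1)$ as $N\to\infty$.*

The proof, in Appendix A.3, combines Lemma 3.1 with the classical sphere-packing count of coding theory.

### 3.4. Wrapping up: the price of perfect matchings

It remains to identify the sequential benchmark at high confidence.

**Lemma 3.5.** *If $N\to\infty$ and $\Lambda/L^4\to\infty$, then $Q^*(N,\delta)=(1+o(1))N\Lambda/D$.*

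The proof is in Appendix A.4.

**Theorem 3.6.** *Fix $0<\varepsilon<1/2$.*

*(a) If $\Lambda/L^4\to\infty$, with $N$ fixed or growing, then $T^*=(1+o(1))\Lambda/B$.*

*(b) If also $N\to\infty$, then*
$$\frac{NT^*}{2Q^*}\longrightarrow\frac{D}{2B}>\frac32.$$
*This limit tends to $9/4$ as $\varepsilon\to0$.*

*(c) For fixed $\delta\le1/4$,*
$$\liminf_{N\to\infty}\frac{NT^*}{2Q^*}\ge\frac{\max\{2/I+1/B,\ c_\varepsilon\}}{2/I+2/D}>1.$$
*This lower bound tends to $8/5$ as $\varepsilon\to0$.*

*Proof.* Part (a) combines Theorems 2.5 and 3.3. Part (b) follows from (a) and Lemma 3.5. Part (c) combines Theorems 3.3 and 3.4 with (1). Both strict inequalities follow from $B<D/3$. ∎

Theorem 2.5 needs only Assumption 1.1, so part (a) also gives the minimax number of rounds over all instances of ARM whose gaps are at least a known $\varepsilon$.

## 4. Conclusion and future work

For exact ranking with a known gap, the factor $\ln^3N$ multiplying $\ln(1/\delta)$ in ARM can be removed without AKS networks. The best possible coefficient is $1/B$, which is asymptotic to $9/(16\varepsilon^2)$ for small gaps.

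We have not determined the coefficient of $\ln N$ at fixed $\delta$. In that regime our upper bound is far from our lower bounds, and we do not know whether $2/\varepsilon^2$ is sharp. Our algorithm also enumerates superpolynomially many candidate rankings, so attaining $B$ efficiently is a natural next question.

## References

Ajtai, M., Komlós, J., and Szemerédi, E. An $O(n\log n)$ sorting network. *STOC*, 1983.

Anonymous (ARM). Active ranking and matchmaking, with perfect matchings. ICML submission.

Batcher, K. E. Sorting networks and their applications. *Spring Joint Computer Conference*, 1968.

Berlekamp, E. R. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

Burnashev, M. V. and Zigangirov, K. Sh. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10, 1974.

Cook, C. R. and Kim, D. J. Best sorting algorithm for nearly sorted lists. *Communications of the ACM*, 23, 1980.

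Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 23, 1994.

Gu, Y. and Xu, Y. Optimal bounds for noisy sorting. *STOC*, 2023. arXiv:2302.12440.

Kahn, J. and Saks, M. Balancing poset extensions. *Order*, 1, 1984.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

Leighton, T., Ma, Y., and Plaxton, C. G. Breaking the $\Theta(n\log^2n)$ barrier for sorting with faults. *Journal of Computer and System Sciences*, 54, 1997.

Rédei, L. Ein kombinatorischer Satz. *Acta Litt. Sci. Szeged*, 7, 1934.

Ren, W., Liu, J., and Shroff, N. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019.

Wang, Z., Ghaddar, N., Zhu, B., and Wang, L. Noisy sorting capacity. arXiv:2202.01446, 2022.

Yao, A. C. and Yao, F. F. On fault-tolerant networks for sorting. *SIAM Journal on Computing*, 14, 1985.

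Zigangirov, K. Sh. Upper bounds for the error probability for channels with feedback. *Problems of Information Transmission*, 6, 1970.

## A. Omitted Proofs

### A.1. Proof of Lemma 2.4

Batcher's (1968) network sorts $k$ inputs in depth $O(\ln^2k)$. Run it on all players, cut its output into an upper and a lower half, and recurse on the two halves in parallel. The total depth is $d=O(L^3)$. Idle players are paired arbitrarily.

Decide each comparison by the majority of $b$ games, where $b$ is the least odd integer satisfying
$$2\varepsilon^2b\ge\ln(Nd)+\ln(2/\delta)/f.$$
The procedure takes $bd$ rounds, as claimed. Given the past, each comparison is wrong with probability at most $e^{-2\varepsilon^2b}$. So the probability of $f$ or more wrong comparisons is at most $(Nde^{-2\varepsilon^2b})^f\le\delta/2$.

We bound the effect of wrong comparisons by a Hamming-distance argument, as in Yao and Yao (1985). In one call of the network, label the truly stronger half of its input by 1 and the rest by 0. Compare the labels on the wires with those in a faultless run. A correct comparator does not increase their Hamming distance, and a wrong one increases it by at most 2. Thus a call with $f'$ faults sends at most $2f'$ players to the wrong half.

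Delete every player that is ever sent to a wrong half. Any two remaining players are ordered correctly by the call that separates them. ∎

### A.2. Proof of Lemma 3.2

Fix a deterministic strategy. At each node of its answer tree, let $\ell_1\ge\ell_2\ge\ell_3$ be the likelihoods of the three messages, and put $Z=(\ell_1\ell_2\ell_3)^{1/3}$. A question either is trivial or separates one message from the other two. In both cases, the values of $Z$ at the two children sum to at least $e^{-B}Z$.

Write $\ell_1/\ell_2=e^{\gamma k}$. The integer $k\ge0$ starts at zero and changes by at most one per question. Put
$$s=\frac{p^{1/3}}{p^{1/3}+q^{1/3}},\qquad\nu=1-2s\in(0,1).$$
Stop each branch at the first depth $t$ where $k\ge\nu(m-t)$. This happens by depth $m$. With $m'=m-t$, we then have $\nu m'\le k\le\nu m'+2$. The inequality for $Z$ also gives
$$\sum_{\text{stopped nodes}}Ze^{Bt}\ge1.\tag{3}$$

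Below a stopped node, the total likelihood of error is at least that of the best test between its two leading messages. A question that does not separate these two can be simulated, so for this test we may assume that all $m'$ remaining questions separate them.

Consider the answer sequences in which exactly $j=\lfloor sm'\rfloor$ answers favour the leader. Their two likelihoods are
$$X=\ell_1q^jp^{m'-j},\qquad X'=\ell_2p^jq^{m'-j}.$$
Since $|k+2j-m'|\le2$, these differ by a factor of at most $e^{2\gamma}$. Therefore
$$\min(X,X')\ge e^{-2\gamma}X^{1/3}X'^{\,2/3}\ge e^{-2\gamma}Z\,e^{-Bm'}s^j(1-s)^{m'-j}.$$

By Stirling's formula, $\binom{m'}{j}s^j(1-s)^{m'-j}\ge c'/\sqrt{m+1}$ for some $c'>0$ depending only on $\varepsilon$. Summing over stopped nodes and using (3) gives $3\pi_m\ge c'e^{-2\gamma}e^{-Bm}/\sqrt{m+1}$. ∎

### A.3. Proof of Theorem 3.4

**Parameters.** We first check that $J\le K$. The function $x\mapsto\mathrm{kl}(x,p)-\mathrm{kl}(x,1/2)$ is affine, and $z$ is the midpoint of $p$ and $1/2$. Hence
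$$2(K-J)=\mathrm{kl}(1/2,p)-I=\sum_{k\ge1}\frac{(2\varepsilon)^{2k}}{2k}\left(1-\frac1{2k-1}\right)\ge0.$$

Choose $\eta\in(0,1)$ with $(1-\eta)c_\varepsilon>c$, and set
$$m=\left\lfloor\frac{(1-\eta)L}{K}\right\rfloor,\qquad t=\left\lfloor\frac{2\big((1-\eta)L-mJ\big)}{I}\right\rfloor.$$
Then $0\le t\le2L/I$ and $t+m=(1-\eta)c_\varepsilon L+O(1)$. It therefore suffices to treat algorithms with $t+m$ rounds.

Call a player *free* if its headroom at time $t$ is at least $G=e^{mJ}N^\eta/L^4$. By Lemma 3.1, at least $N/L$ players are free with probability $1-o(1)$.

**Generating the noise.** Give each player an independent tape of $m$ independent Bernoulli$(p)$ bits. Independently, mark each player with probability $\phi=L^{-3}$. The *owner* of a game is its marked player if exactly one is marked, and otherwise its player of smaller label.

A game in round $t+s$ is an upset exactly when bit $s$ of its owner's tape is 1. Rounds are matchings, so no bit is used twice and the results have the correct law.

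Put $w=\lfloor zm\rfloor$, and let $\beta$ be the probability that a tape has exactly $w$ ones. Stirling's formula gives
$$\beta\ge N^{\eta-1}L^{-O(1)},\qquad 2^m\Big/\binom mw\le e^{mJ}L^{O(1)}.$$

Let $W$ count the players that are free, marked, and have a tape of weight $w$. Given the ranking and the first $t$ rounds, $W$ is binomial. Since $N\phi\beta/L\to\infty$,
$$\mathbb P\big(W\ge N\phi\beta/(2L)\big)=1-o(1).\tag{4}$$

**One such player defeats the algorithm.** Fix $i$, and condition on $i$ being marked with a tape of weight $w$. We claim that, under this conditioning,
$$\mathbb P(\text{success and }i\text{ is free})\le m\phi+\frac{2^m}{G\binom mw}.\tag{5}$$

Modify the experiment so that $i$ owns all its games in the last $m$ rounds. Every other game uses a fresh bit, whatever the marks are. So in the modified experiment, the transcript is independent of the other players' marks, and $i$ meets a marked opponent in these rounds with probability at most $m\phi$. Outside this event, the two experiments coincide.

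In the modified experiment, condition further on:

- the marks and the other players' tapes;
- the first $t$ rounds;
- the relative order of the other players;
- which of the opponents of $i$ in those $t$ rounds are stronger than $i$.

The compatible positions of $i$ are equally likely. Its tape is independent of its position and uniform among the tapes of weight $w$. If $i$ is free in any compatible position, there are at least $G$ such positions.

The $m$ results of the games of $i$ now determine the remaining transcript, and hence the output. That output is right for at most one position, and this position together with the results determines the tape. Thus at most $2^m$ of the equally likely pairs (position, tape) lead to success. This proves (5).

**Conclusion.** Summing (5) over all players gives
$$\mathbb E\big[W\mathbf 1_{\rm success}\big]\le N\phi\beta\left(m\phi+N^{-\eta}L^{O(1)}\right).$$
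By (4) and Markov's inequality,
$$\mathbb P(\text{success})\le o(1)+2L\left(m\phi+N^{-\eta}L^{O(1)}\right)=o(1).\qquad∎$$

### A.4. Proof of Lemma 3.5

**Lower bound.** Exchanging two adjacent players of a uniform instance changes only the law of the games between them. By the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), the expected number of those games is at least $\mathrm{kl}(1-\delta,\delta)/D=(1-o(1))\Lambda/D$. Summing over the $N-1$ adjacent pairs gives the bound.

**Upper bound.** Apply Lemma 2.4 with $f=\lceil\sqrt N\rceil$. This uses $o(N\Lambda)$ games. Suppose that it succeeds.

Scan its output with a stack, following the idea of Cook and Kim (1980). Push the next player if the stack is empty or if that player is weaker than the top one. Otherwise, set both players aside. If all comparisons are right, the pairs set aside are disjoint inversions, so there are at most $2f$ of them. Reinsert these players by binary search. This sorts the players with at most $k=N+4f\lceil\log_2N\rceil=(1+o(1))N$ comparisons.

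Decide each comparison by playing until one side leads by $v=\lceil\ln(4k/\delta)/\gamma\rceil$ games. It errs with probability at most $e^{-\gamma v}$. So the first $k$ comparisons are all right except with probability $\delta/4$.

Allow this stage $Q=\lceil(1+N^{-1/3})kv/(2\varepsilon)\rceil$ games. If the budget runs out with no wrong comparison, then the stronger players' wins exceed their losses by at most $kv$ over these $Q$ games. By Hoeffding's inequality, this has probability at most
$$\exp\left(-\frac{(2\varepsilon Q-kv)^2}{2Q}\right)=\exp\left(-\Omega(N^{1/3}\Lambda)\right)\le\frac\delta4$$
for large $N$. The total error probability is at most $\delta$, and $Q=(1+o(1))N\Lambda/(2\varepsilon\gamma)=(1+o(1))N\Lambda/D$. ∎
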